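# How far can a concavity cut be improved?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Porembski deepens a concavity cut by repeatedly moving the apex of the cone from which it is derived. We ask whether this can go on until a single cut eliminates the whole polytope, and how many cones it takes. Let the concave objective have bounded level sets, let $K\subset\mathbb R^n$ be the level set of the incumbent, and let $\varepsilon$ be the tolerance. We allow arbitrary apexes and take the worst case over polytopes in $K$ and starting vertices. If $K$ is an ellipsoid, the answer is $\Theta(\varepsilon^{-1/2})$ cones. If $n\ge3$ and $K$ is smooth or strictly convex but not an ellipsoid, the improvement stalls for all small $\varepsilon$. Rebuilding each cone from the reduced polytope always removes the stall and takes $O(\varepsilon^{-1}\ln(1/\varepsilon))$ cones, but for these non-ellipsoids it needs $\Omega(\varepsilon^{-1})$. For one smooth objective in 25 variables, no method that discards only truncated cones, with or without branching, achieves a smaller exponent.

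**Key words:** Concave minimization, concavity cut, cone adaptation, ellipsoid, shadow boundary.

## 1. Introduction

We consider the minimization of a concave function $f$ over a polytope $P\subset\mathbb R^n$ up to a tolerance $\varepsilon$. The concavity cut of Tuy (1964) removes a vertex $x_0$ by truncating the cone of $P$ at $x_0$ inside a level set of $f$ (cf. Horst and Tuy, 1996). Porembski (2001) pulled the apex of this cone away from $P$. The resulting cuts have depth at least $\delta^2/\Delta$, where $\Delta$ is the diameter of the level set and $\delta$ is the margin provided by the tolerance. This makes the cutting plane algorithm finite, although the underlying packing argument only bounds the number of cuts by $(1+2\Delta^2/\delta^2)^n$. The case $\varepsilon=0$ is studied in Porembski (2002).

Section 5 of Porembski (2001) goes further. The apex travels to infinity and returns from the other side of $P$, and each new cone is used to deepen the same cut. The limit of this process is not determined there. If the incumbent is optimal, the deepest valid cut eliminates all of $P$. Can the process reach it, and how quickly?

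We show that the answer depends on whether the level set $K$ of the incumbent is an ellipsoid. For $n\ge3$ and $K$ smooth or strictly convex, the worst-case number of steps as $\varepsilon\to0$ is as follows, when every apex is chosen in the best possible way.

| | Cones contain $P$ | Cones contain the reduced polytope |
|---|---|---|
| $K$ an ellipsoid | $\Theta(\varepsilon^{-1/2})$ | $\Theta(\varepsilon^{-1/2})$ |
| Any other such $K$ | $\infty$ | $\varepsilon^{-1+o(1)}$ |

No exponent between $1/2$ and $1$ occurs. Our explicit upper bounds do not involve $n$. They count cones and not running time, since a single cone may have exponentially many edges.

Other ways of deepening cuts for quadratic objectives are due to Konno (1976) and Qu, Zeng and Lou (2023). Towle and Luedtke (2019) derive disjunctions from cones whose apex lies outside the convex set. Bounding the length of an optimality proof by a covering number is familiar from integer programming (e.g., Basu et al., 2021). We use two known geometric results: the characterization of ellipsoids by flat shadow boundaries (Blaschke, 1916; Marchaud, 1959; see Zawalski, 2026, for recent work), and the covering theorem of Glazyrin, Karasev and Polyanskii (2021). To our knowledge neither has been applied to cut improvement.

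In the next section we define the improvement steps. The third section shows how to eliminate $P$ with one cut, and the fourth treats non-ellipsoids. In the fifth section we prove a lower bound that allows many cuts and branching. Some concluding remarks follow.

## 2. Chains of Cuts and Frusta

Let $n\ge2$, and let $f:\mathbb R^n\to\mathbb R$ be concave with bounded level sets $L(\gamma)=\{x\mid f(x)\ge\gamma\}$. Fix an incumbent value $\widehat f$ with $\Gamma:=\max f-\widehat f>0$, and put
$$K=L(\widehat f),\qquad L_\varepsilon=L(\widehat f-\varepsilon).$$
The body $K$ is smooth if $f$ is differentiable, and strictly convex if $f$ is strictly concave. With $B$ the unit ball, there are $\kappa_1,\kappa_2>0$ such that
$$K+\kappa_1\varepsilon B\subset L_\varepsilon\subset K+\kappa_2\varepsilon B\qquad(0<\varepsilon\le1).\tag{2.1}$$
The first inclusion holds because $f$ is locally Lipschitz. For the second, concavity gives $L_\varepsilon-x^*\subset(1+\varepsilon/\Gamma)(K-x^*)$, where $x^*$ maximizes $f$.

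We consider full-dimensional polytopes $P\subset K$, so the task is to certify the incumbent. A *cut* is an inequality $h\ge0$ with $h$ affine. It is *valid* if $P\cap\{h<0\}\subset L_\varepsilon$.

Let the edges of $P$ at a vertex $x_0$, when extended, meet $\operatorname{bd}L_\varepsilon$ in $E_1,\dots,E_l$. A *concavity cut* at $x_0$ is $c^{\mathsf T}(x-x_0)\ge1$, where $c$ is a basic feasible solution of the system $c^{\mathsf T}(E_i-x_0)\ge1$, $i=1,\dots,l$.

A *cone* is a translate of a closed convex cone, or a closed convex cylinder. We encode its apex by a unit vector $(a,a_0)\in\mathbb R^{n+1}$. The apex is $a/a_0$ if $a_0\neq0$, while $a_0=0$ stands for a cylinder with direction $a$. In both cases the generator through $x$ has direction $a-a_0x$. A *frustum* is the intersection of a cone with two closed half-spaces, which may coincide.

**DEFINITION 2.1** *A* step *$h\to h'$ between two cuts is given by a cone $C$ such that*

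- *(S1) $P\cap\{h\ge0\}\subset C$,*
- *(S2) $C\cap\{h\ge0\ge h'\}\subset L_\varepsilon$,*
- *(S3) $P\cap\{h'\ge0\}\subset\{h\ge0\}$.*

*The step is* full *if moreover $P\subset C$ and $C\cap\{h=0\}\subset L_\varepsilon$. A* chain *is a sequence of steps $h_0\to\dots\to h_k$ starting at a concavity cut. It is* complete *if $P\cap\{h_k\ge0\}=\emptyset$.*

Steps preserve validity, and (S3) says that $h'$ dominates $h$. The improvements in Sections 3 and 5 of Porembski (2001) are full steps. There the apex stays on one line through $x_0$, whereas we allow any apex and any tilt of the cut.

We study three numbers.

- $N^*(\varepsilon)$ is the least number of steps in a complete chain, in the worst case over $P\subset K$, its vertices and their concavity cuts.
- $N(\varepsilon)$ is the same number for chains of full steps. It is $\infty$ if some start admits no complete chain.
- $M(\varepsilon)$ is the least number of frusta contained in $L_\varepsilon$ that cover $P$, in the worst case over $P\subset K$.

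A complete chain covers $P$ by the truncated cone at $x_0$ and the frusta in (S2). Hence
$$M(\varepsilon)-1\le N^*(\varepsilon)\le N(\varepsilon).\tag{2.2}$$
A lower bound on $M$ applies to every method that discards parts of $P$ only by enclosing them in such frusta. This includes cutting plane algorithms with concavity cuts or adapted cuts, and the conical algorithm with Tuy's deletion test.

**LEMMA 2.1** *Let $T$ be a bounded frustum with apex $(a,a_0)$ and hyperplanes $H_1,H_2$. Let $x\in T$, let $u=a-a_0x$, and let $d_i(x)$ be the distance from $x$ to $H_i$.*

*(a) If $u\ne0$, each of the two rays from $x$ with direction $\pm u$ contains a point $x'\in T$ that is the apex or lies in $H_1\cup H_2$.*

*(b) If $\nu^{\mathsf T}(x'-x)\le\sigma$ for all $x'\in T$, then*
$$\min\{1,d_1(x),d_2(x)\}\,|\nu^{\mathsf T}u|\le(1+\|x\|)\,\sigma .$$

*Proof.* A generator stays in the cone until it reaches the apex. As $T$ is bounded, this gives (a).

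For (b) we may assume $u\neq0$. Take the ray on which $\nu^{\mathsf T}x$ does not decrease, and write the point from (a) as $x'=x+tu$. Then $|t|\,|\nu^{\mathsf T}u|\le\sigma$. If $x'$ is the apex, then $|t|=1/|a_0|\ge1$. If $x'\in H_i$, then $d_i(x)\le|t|(1+\|x\|)$. □

## 3. Eliminating the Polytope with One Cut

### 3.1. ELLIPSOIDAL LEVEL SETS

A *spherical segment of width $\omega$* consists of the points of a sphere whose angle with a fixed vector lies in a closed interval of length $\omega$. If finitely many segments cover a sphere in $\mathbb R^n$, $n\ge2$, their widths sum to at least $\pi$ (Glazyrin, Karasev and Polyanskii, 2021, Corollary 1.15).

**THEOREM 3.1** *Let $K$ be an ellipsoid centered at the origin, and let $0<\rho<1$.*

*(a) If $\rho^{-1}K\subset L_\varepsilon$, then $N(\varepsilon)\le\lceil\pi/(2\arccos\rho)\rceil$.*

*(b) If $L_\varepsilon\subset\rho^{-1}K$, then $M(\varepsilon)\ge\pi/(7\arccos\rho)$.*

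*Proof.* By affine invariance we may assume $K=B$.

(a) Write the concavity cut as $c^{\mathsf T}x\ge\beta$ with $\|c\|=1$. It removes a point of $K$, so $\beta>-1$. Put
$$m=\Big\lceil\frac{\pi}{2\arccos\rho}\Big\rceil,\quad R=\frac1{\cos(\pi/2m)}\le\frac1\rho,\quad \beta_j=-R\cos\frac{j\pi}m,\quad\psi_j=\frac{(2j-1)\pi}{2m}.$$
For $j=1,\dots,m$ let
$$C_j=\{x\mid \|x-(c^{\mathsf T}x)c\|\sin\psi_j-(c^{\mathsf T}x)\cos\psi_j\le1\}.$$
This is a circular cone with apex $-c/\cos\psi_j$, or a cylinder if $\psi_j=\pi/2$. It contains $K$ by the Cauchy–Schwarz inequality.

For $i=j-1,j$ the section of $C_j$ by $c^{\mathsf T}x=\beta_i$ has radius $R\sin(i\pi/m)$. Hence the part of $C_j$ between these two hyperplanes lies in $RB\subset L_\varepsilon$. So whenever $\beta_{j-1}\le\beta<\beta_j$, the cone $C_j$ gives a full step that raises $\beta$ to $\beta_j$. Since $\beta_0=-R<-1$ and $\beta_m=R>1$, at most $m$ steps eliminate $P$.

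(b) Let $0<s<1$, choose a polytope $P$ with $sB\subset P\subset B$, and put $\alpha=\arccos(s\rho)$. Let $T\subset\rho^{-1}B$ be a frustum, and let $x\in T$ with $\|x\|=s$. By Lemma 2.1(a) there is a point $x'\in T$, equal to the apex or lying in $H_1\cup H_2$, with $x^{\mathsf T}(x'-x)\ge0$. Then $s\le\|x'\|\le1/\rho$, and the angle between $x$ and $x'$ is at most $\alpha$.

Suppose $x'$ lies in the hyperplane $e^{\mathsf T}x=b$, where $\|e\|=1$ and $b\ge0$. If $b>s$, the angle between $x'$ and $e$ lies in $[0,\alpha]$. If $b\le s$, it lies in $[\theta,\theta+\alpha]$ with $\theta=\arccos(b/s)$, because $\cos(\theta+\alpha)\le\cos\theta\cos\alpha=b\rho$.

Thus each of the two hyperplanes accounts for a segment of width at most $3\alpha$ on the sphere $\|x\|=s$. The apex accounts for one of width $\alpha$. The covering theorem gives $7\alpha M(\varepsilon)\ge\pi$, and we let $s\to1$. □

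By (2.1) and (2.2), all three numbers are $\Theta(\varepsilon^{-1/2})$ when $K$ is an ellipsoid. For quadratic $f$ the level sets are concentric ellipsoids with $\rho^2=\Gamma/(\Gamma+\varepsilon)$, and the bounds become explicit.

**COROLLARY 3.1** *Let $f$ be quadratic with negative definite Hessian, and let $\alpha=\arctan\sqrt{\varepsilon/\Gamma}$. For all $n\ge2$ and $\varepsilon>0$,*
$$\frac{\pi}{7\alpha}\le M(\varepsilon)\le 1+N(\varepsilon)\le1+\Big\lceil\frac\pi{2\alpha}\Big\rceil .$$

So in every dimension, improving a single cut is optimal up to an absolute factor among all methods based on frusta.

**REMARK 3.1** The apexes in (a) go out to infinity and return from the opposite side, as Porembski proposed, but along a line through the center of $K$.

One need not know in advance that $P\subset K$. Use the smallest cone with the same apex that contains $P$. If the apex lies in $P$, or a vertex of $P$ on an edge of this cone lies outside $K$, we have found a better solution. Otherwise the cone lies in $C_j$ and the step can be taken.

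### 3.2. ARBITRARY LEVEL SETS

For general $f$ we keep the apex fixed and rebuild the cone from the reduced polytope.

**THEOREM 3.2** *Let $\delta>0$ satisfy $K+\delta B\subset L_\varepsilon$, and let $\Delta=\operatorname{diam}L_\varepsilon$. Then*
$$N^*(\varepsilon)\le\Big\lceil\Big(1+\frac\Delta\delta\Big)\ln\frac\Delta\delta\Big\rceil .$$
*In particular $N^*(\varepsilon)=O(\varepsilon^{-1}\ln(1/\varepsilon))$. If $f$ is $C^2$ with negative definite Hessian, then $N^*(\varepsilon)=O(\varepsilon^{-1})$.*

*Proof.* Let $c$ be the unit normal of the concavity cut, pointing to the side that is kept. Put $v=x_0-\delta c\in L_\varepsilon$ and $t(x)=c^{\mathsf T}(x-v)$. The cut reads $t\ge t_0$ with $t_0>\delta$.

Given the cut $t\ge t_k$, let $C_k$ be the smallest cone with apex $v$ containing $P\cap\{t\ge t_k\}$. Each edge of $C_k$ passes through a point $y\in K$ with $t(y)\ge t_k$. Since $\|y-v\|\le\Delta$, the edge stays in $L_\varepsilon$ up to $y+(\delta/\Delta)(y-v)$. Hence $C_k$ gives a step to $t_{k+1}=(1+\delta/\Delta)t_k$.

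The chain is complete once $t_k>\Delta$. The bound follows from $\ln(1+\delta/\Delta)\ge\delta/(\Delta+\delta)$, and by (2.1) we may take $\delta=\kappa_1\varepsilon$.

Now let $f$ be $C^2$ with negative definite Hessian, and let $\varepsilon\le1$. Choose constants with $\mu I\preceq-\nabla^2f\preceq\Lambda I$ and $\|\nabla f\|\le G$ on $K+(\operatorname{diam}K)B$. Make one step as above. Then replace $v$ by the minimizer of $c^{\mathsf T}x$ over $K$ and redefine $t$ accordingly. The current level is at least $\delta^2/\Delta$.

Since $f(v)=\widehat f$ and $\nabla f(v)$ is a positive multiple of $c$, strong concavity gives $\|y-v\|^2\le2Gt(y)/\mu$ for $y\in K$. For $0\le s\le1$ we obtain
$$f(y+s(y-v))\ge(1+s)f(y)-sf(v)-\tfrac\Lambda2s(1+s)\|y-v\|^2\ge\widehat f-\frac{2\Lambda G}\mu\,s\,t(y).$$
So we can take $t_{k+1}=t_k+\min\{t_k,\mu\varepsilon/(2\Lambda G)\}$. The level doubles $O(\ln(1/\varepsilon))$ times and then rises by a fixed multiple of $\varepsilon$ in each step. □

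**REMARK 3.2** The first procedure also solves the minimization problem when $P\not\subset K$. Before each step, update $\widehat f$ using the points $y$ on the edges of $C_k$. Earlier cuts stay valid. The same bound holds with Porembski's $\delta$ and $\Delta$, which are uniform over all possible incumbents. It replaces the bound $(1+2\Delta^2/\delta^2)^n$ by one in which $n$ does not appear.

## 4. Level Sets That Are Not Ellipsoids

Throughout this section $n\ge3$, the body $K$ is smooth or strictly convex, and $0\in\operatorname{int}K$.

### 4.1. FLAT HYPERPLANES

An apex $(a,a_0)$ *touches* $K$ at $p\in\operatorname{bd}K$ if some outer unit normal $\nu$ at $p$ satisfies $\nu^{\mathsf T}(a-a_0p)=0$. A hyperplane $H$ meeting $\operatorname{int}K$ is *flat* if a single apex touches $K$ at all points of $H\cap\operatorname{bd}K$. Touching is a closed condition. By compactness, a limit of flat hyperplanes is therefore flat, provided it meets $\operatorname{int}K$.

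We use the Blaschke–Marchaud theorem in the following form. *A convex body $Q\subset\mathbb R^n$, $n\ge3$, is an ellipsoid if for every $e\ne0$ there is a hyperplane $J$ with $Q+\mathbb Re=(Q\cap J)+\mathbb Re$.*

For $n=3$ see Marchaud (1959) or Chirvasitu (2016, Theorem 4.4). The general case follows, because the hypothesis passes to three-dimensional sections through an interior point, and a body whose planar sections through such a point are ellipses is an ellipsoid (Busemann, 1955, pp. 91–92). The next lemma is the standard polar version (cf. Zawalski, 2026, Section 2.1).

**LEMMA 4.1** *If every hyperplane through the origin is flat, then $K$ is an ellipsoid.*

*Proof.* Let $(a,a_0)$ be an apex for $e^\perp$. As $0\in\operatorname{int}K$, we have $a\ne0$. Put $J=\{y\mid a^{\mathsf T}y=a_0\}$.

For $p\in e^\perp\cap\operatorname{bd}K$ with touching normal $\nu$, the point $\nu/(\nu^{\mathsf T}p)$ lies in $K^\circ\cap J$ and maximizes $p^{\mathsf T}y$ over the polar body $K^\circ$. Thus $K^\circ$ and $K^\circ\cap J$ have the same support function on $e^\perp$, and hence the same projection along $e$. So $K^\circ$ is an ellipsoid, and so is $K$. □

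**LEMMA 4.2** *Let $H$ meet $\operatorname{int}K$. Let $w$ be an affine function that is nonnegative on $K\cap H$ and not identically zero on $H$. If one apex touches $K$ at all $p\in H\cap\operatorname{bd}K$ with $w(p)>0$, then $H$ is flat.*

*Proof.* Suppose the face $F=K\cap H\cap\{w=0\}$ is nonempty. It is a proper closed subset of $H\cap\operatorname{bd}K$, which is connected since $n\ge3$. So some $p\in F$ is a limit of points with $w>0$, and the apex touches $K$ at $p$.

If $K$ is strictly convex, then $F=\{p\}$. If $K$ is smooth, the convex set $F\subset\operatorname{bd}K$ lies in the unique supporting hyperplane at $p$, so the same normal serves for all of $F$. □

### 4.2. THE LOWER BOUND

**THEOREM 4.1** *Let $n\ge3$, and let $K$ be smooth or strictly convex but not an ellipsoid. There is $\kappa>0$ such that for all small $\varepsilon$ there are a polytope $P_\varepsilon\subset K$ and a vertex $x_0$ with $f(x_0)=\widehat f$ for which the following hold.*

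*(a) Every complete chain starting at $x_0$ has at least $\kappa/\varepsilon$ steps.*

*(b) No chain of full steps starting at $x_0$ is complete.*

*Hence $N^*(\varepsilon)\ge\kappa/\varepsilon$ and $N(\varepsilon)=\infty$.*

*Proof.* By Lemma 4.1 some hyperplane $H_0=\{h_0=0\}$ meets $\operatorname{int}K$ and is not flat. Let $x_0$ minimize $h_0$ over $K$, and normalize so that $h_0(x)=c_0^{\mathsf T}(x-x_0)-1$. Put $K_\varepsilon=(1-\varepsilon)K$.

*The polytope.* For every $E\in K\cap H_0$ the segment $[x_0,E]$ meets $\operatorname{int}K$. This is clear for strictly convex $K$. For smooth $K$ it holds because the tangent hyperplane at $x_0$ is parallel to $H_0$. The property is open in $E$, so for small $\varepsilon$ it holds for all $E\in L_\varepsilon\cap H_0$.

Choose a polytope in $H_0$ that contains $K\cap H_0$ and has its vertices $E_1,\dots,E_l$ on $\operatorname{bd}L_\varepsilon$. The cone over it with apex $x_0$ contains $K\cap\{h_0\ge0\}$. Choose points $y_i\in[x_0,E_i]\cap\operatorname{int}K$ and a polytope $Q$ with $K_\varepsilon\subset Q\subset K$. Set
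$$P_\varepsilon=\operatorname{conv}\big(\{x_0,y_1,\dots,y_l\}\cup(Q\cap\{h_0\ge0\})\big).$$
The edges of $P_\varepsilon$ at $x_0$ point to the $E_i$, all of which lie in $H_0$. So $h_0\ge0$ is the only concavity cut at $x_0$.

*Cuts near $h_0$.* By (S3) every cut in a chain removes $x_0$, so we write it as $h(x)=c^{\mathsf T}(x-x_0)-1$. Fix $z\in\operatorname{int}K$ with $h_0(z)>0$. Choose $r>0$ so small that for $\|c-c_0\|\le r$ we have $h(z)>0$, and the hyperplane $\{h=0\}$ meets $\operatorname{int}K$ and is not flat.

If $h'$ dominates $h$ in the sense of (S3), then $h'\le0$ on $P_\varepsilon\cap\{h\le0\}$, as one sees by moving slightly towards $x_0$. In particular, a cut $h$ of a chain is nonpositive on $K_\varepsilon\cap H_0$. If also $\|c-c_0\|\le r$ and $\varepsilon$ is small, the convex set $K_\varepsilon\cap\{h>0\}$ contains $z$ and misses $H_0$. Taking closures gives
$$K_\varepsilon\cap\{h\ge0\}\subset P_\varepsilon\cap\{h_0\ge0\}.\tag{4.1}$$

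**Claim 1.** *There is $A$ such that, for all small $\varepsilon$, every step $c\to c'$ of a chain with $\|c-c_0\|\le r$ satisfies $\|c'-c\|\le A\varepsilon$.*

Otherwise there are $\varepsilon_j\to0$ and steps $h_j\to h_j'$ for which $\eta_j=\|c_j'-c_j\|$ satisfies $\eta_j/\varepsilon_j\to\infty$. If $h\to h'$ is a step, so is $h\to(1-t)h+th'$ for $0<t\le1$, with the same cone. We may therefore assume $\eta_j\to0$.

Pass to a subsequence along which $c_j\to c$, $(c_j-c_j')/\eta_j\to e$, and the apexes $(a_j,a_{0j})$ converge to $(a,a_0)$. Let $H$ be the hyperplane of $c$, and let $w(x)=e^{\mathsf T}(x-x_0)$.

By (4.1) and domination, $h_j-h_j'\ge0$ on $K_{\varepsilon_j}\cap\{h_j=0\}$. Hence $w\ge0$ on $K\cap H$. Since $\|e\|=1$ and $x_0\notin H$, the function $w$ does not vanish identically on $H$.

Let $p\in H\cap\operatorname{bd}K$ with $w(p)>0$. The hyperplanes $\{h_j+h_j'=0\}$ converge to $H$, so they contain points $p_j\in\operatorname{bd}K_{\varepsilon_j}$ with $p_j\to p$. Then
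$$h_j(p_j)=-h_j'(p_j)=\tfrac12\eta_j\,(w(p)+o(1)).$$
By (4.1) and (S1), $p_j$ lies in the frustum of the step. Its distance from both hyperplanes of this frustum is at least a constant times $\eta_j$.

Let $\nu_j$ be an outer unit normal of $K_{\varepsilon_j}$ at $p_j$. By (S2) and (2.1), Lemma 2.1(b) applies with $\sigma=O(\varepsilon_j)$ and yields
$$|\nu_j^{\mathsf T}(a_j-a_{0j}p_j)|=O(\varepsilon_j/\eta_j)\to0.$$
Thus $(a,a_0)$ touches $K$ at $p$. By Lemma 4.2, $H$ is flat, contrary to the choice of $r$.

**Claim 2.** *For all small $\varepsilon$, no chain contains a full step from a cut with $r/2\le\|c-c_0\|\le r$.*

Otherwise take such steps, from cuts $h_j$ and with cones $C_j$, for $\varepsilon_j\to0$. We may assume that $H_j=\{h_j=0\}$ converges to a hyperplane $H\ne H_0$ and that the apexes converge to $(a,a_0)$. By (4.1), $h_0\ge0$ on $K\cap H$.

Let $p\in H\cap\operatorname{bd}K$ with $h_0(p)>0$, and choose $q_j\in H_j\setminus L_{\varepsilon_j}$ with $q_j\to p$. The step is full, so $q_j\notin C_j$. Hence there is a unit vector $\nu_j$ with
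$$b_j:=\sup\{\nu_j^{\mathsf T}x\mid x\in C_j\}<\nu_j^{\mathsf T}q_j .$$
Because $C_j$ is a cone, $\nu_j^{\mathsf T}a_j=b_ja_{0j}$. Because $C_j\supset P_{\varepsilon_j}$, the $b_j$ are bounded, and any limit point $(\nu,b)$ satisfies
$$\nu^{\mathsf T}x\le b\le\nu^{\mathsf T}p\qquad\text{for all }x\in K\cap\{h_0\ge0\}.$$
This set is a neighborhood of $p$ in $K$. So $b=\nu^{\mathsf T}p$, the vector $\nu$ is an outer normal at $p$, and $\nu^{\mathsf T}(a-a_0p)=0$. Lemma 4.2 with $w=h_0$ shows that $H$ is flat, again a contradiction.

*Conclusion.* A complete chain removes $z\in P_\varepsilon$, so it leaves the ball $\|c-c_0\|\le r$. By Claim 1 this takes at least $r/(A\varepsilon)$ steps, which proves (a). If $A\varepsilon<r/2$, the first step that leaves the ball starts in the shell of Claim 2. It is therefore not full, which proves (b). □

Theorems 3.1, 3.2 and 4.1 establish the table in the introduction. If $f$ is $C^2$ with negative definite Hessian, its last entry is $\Theta(\varepsilon^{-1})$.

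**REMARK 4.1** Since $r$ can be taken arbitrarily small, the total movement of the cut under any number of full steps tends to zero with $\varepsilon$. Yet a valid cut eliminating all of $P_\varepsilon$ exists.

Some hypothesis on $K$ is needed in (a). If $K$ is a simplex, its cone at a vertex, truncated just beyond the opposite facet, gives $N^*(\varepsilon)\le1$.

## 5. A Lower Bound for All Methods Based on Frusta

Theorem 4.1 concerns one cut from an unfavorable start. We now show that, for a suitable $f$, neither a better start, nor many cuts, nor branching can improve the exponent in Theorem 3.2.

**THEOREM 5.1** *There are a $C^\infty$ concave function $f$ on $\mathbb R^{25}$ with bounded level sets, a value $\widehat f$ and a constant $\kappa>0$ such that for all small $\varepsilon$*
$$M(\varepsilon)\ge\frac{\kappa}{\varepsilon\ln(1/\varepsilon)} .$$

Write $x=(y,z)$ with $y=(y_1,y_2,y_3)\in(\mathbb R^8)^3$ and $z\in\mathbb R$. Give $\mathbb R^8$ the octonion product, of which we use only bilinearity and $\|y_1y_2\|=\|y_1\|\|y_2\|$. Put $\tau(y)=(y_1y_2)^{\mathsf T}y_3$. If one argument of $\tau$ is fixed at a unit vector, the remaining bilinear form has an orthogonal matrix.

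Let $\chi$ be a smooth, compactly supported function equal to $1$ on the unit ball. For small $r>0$ the function
$$\phi(y)=\tfrac12\|y\|^2+\chi(y/r)\,\tau(y)$$
is strongly convex, and $\phi<\frac12$ for $\|y\|\le r$. Let $\psi$ be smooth and convex, with $\psi(z)=0$ for $z\le1$ and $\psi(z)/z\to\infty$ as $z\to\infty$. We take
$$f(y,z)=z-\phi(y)-\psi(z),\qquad\widehat f=0.$$

Fix a probability measure $\mu$ with a smooth density supported in $\|y\|\le r$. On this ball consider the functions
$$\ell=\alpha^{\mathsf T}y+\alpha_0\phi,\qquad m=b^{\mathsf T}\nabla\phi+b_0(y^{\mathsf T}\nabla\phi-\phi),$$
with norms $\|\ell\|=\|(\alpha,\alpha_0)\|$ and $\|m\|=\|(b,b_0)\|$. Below, implied constants depend only on $f$ and $\mu$.

**LEMMA 5.1** *For $\|\ell\|=\|m\|=1$, the image of $\mu$ under $(\ell,m)$ has a uniformly bounded density on $\mathbb R^2$.*

*Proof.* We show for arbitrary $\ell$ and $m$ that
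$$I:=\Big|\int e^{i(\ell+m)}\,d\mu\Big|=O\big((\|\ell\|+\|m\|)^{-4}\big).\tag{5.1}$$
Applied to $\xi\ell$ and $\eta m$, this shows that the Fourier transform of the image measure is uniformly integrable over $(\xi,\eta)\in\mathbb R^2$, which proves the lemma. The estimates for oscillatory integrals that we use are standard (cf. Stein, 1993, Chapter VIII).

By Euler's identity,
$$\ell+m=p^{\mathsf T}y+\tfrac\lambda2\|y\|^2+b^{\mathsf T}\nabla\tau+\theta\tau,$$
where $p=\alpha+b$, $\lambda=\alpha_0+b_0$ and $\theta=\alpha_0+2b_0$. The map $(\alpha,\alpha_0,b,b_0)\mapsto(p,\lambda,b,\theta)$ is a linear isomorphism. Put $D=|\lambda|+\|b\|+|\theta|$, and write $b=(b_1,b_2,b_3)$.

For fixed $y_1$ the phase is quadratic in $(y_2,y_3)$, with Hessian
$$\begin{pmatrix}\lambda I_8&sO\\ sO^{\mathsf T}&\lambda I_8\end{pmatrix},\qquad s=\|b_1+\theta y_1\|,\quad O\text{ orthogonal}.$$
Eight of its eigenvalues have modulus $|\lambda|+s$. Integrating first in these eight directions bounds the integral over $(y_2,y_3)$ by $O((|\lambda|+s)^{-4})$. Moreover,
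$$\int_{\|y_1\|\le r}\|b_1+\theta y_1\|^{-4}\,dy_1=O\big((\|b_1\|+|\theta|)^{-4}\big).$$
This is immediate if $\|b_1\|\ge2r|\theta|$. Otherwise it follows from the local integrability of $\|\cdot\|^{-4}$ in $\mathbb R^8$.

Hence $I=O((|\lambda|+\|b_1\|+|\theta|)^{-4})$. The same argument applies with $y_2$ or $y_3$ fixed, so $I=O(D^{-4})$.

Finally, suppose $\|p\|$ exceeds a sufficiently large constant times $D$. Then the derivative of the phase in the direction of $p$ is at least $\|p\|/2$ on the ball, and its higher derivatives are $O(\|p\|)$. Four integrations by parts give $I=O(\|p\|^{-4})$. Together these bounds prove (5.1). □

*Proof of Theorem 5.1.* Choose a polytope $P$ with $L(\varepsilon)\subset P\subset K$. For $\|y\|\le r$ and $\varepsilon<\frac12$, it contains the point $x(y)=(y,\phi(y)+\varepsilon)$, at which $f=\varepsilon$. It suffices to show that every frustum $T\subset L_\varepsilon$ satisfies
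$$\mu\{y\mid x(y)\in T\}=O(\varepsilon\ln(1/\varepsilon)).\tag{5.2}$$

Put $\nu=(\nabla\phi(y),-1)=-\nabla f(x(y))$. By concavity, $\nu^{\mathsf T}(x'-x(y))\le2\varepsilon$ for $x'\in L_\varepsilon$. Write the apex of $T$ as $(a_y,a_z,a_0)$. By Lemma 2.1(b), if $x(y)\in T$ then
$$\min\{1,|g_1(y)|,|g_2(y)|\}\,|q(y)|=O(\varepsilon).\tag{5.3}$$
Here $g_i(y)$ is the signed distance from $x(y)$ to $H_i$, and
$$q(y)=a_y^{\mathsf T}\nabla\phi-a_0(y^{\mathsf T}\nabla\phi-\phi)-a_z+a_0\varepsilon .$$
Up to additive constants, $g_i=\ell_i$ and $q=s\,m$, where $\|\ell_i\|=\|m\|=1$ and $s=\|(a_y,a_0)\|$. These functions have bounded oscillation, so Lemma 5.1 also bounds the densities of $g_i$ and $m$ separately. Fix a small constant $s_0>0$.

*Case 1: $s\le s_0$.* Then $|a_z|$ is close to $1$, so $|q|\ge\frac12$. For small $\varepsilon$, (5.3) forces $|g_i|=O(\varepsilon)$ for some $i$. This set has measure $O(\varepsilon)$.

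*Case 2: $s>s_0$.* Then $q$ is bounded, and $q$ and both pairs $(g_i,q)$ have uniformly bounded densities. By (5.3), either $|q|=O(\varepsilon)$, or $|g_i|\le1$ and $|g_iq|=O(\varepsilon)$ for some $i$. The first set has measure $O(\varepsilon)$. In the second case $(g_i,q)$ lies in a planar region of area $O(\varepsilon\ln(1/\varepsilon))$.

This proves (5.2) and the theorem. □

## 6. Concluding Remarks

For $n\ge3$, among smooth or strictly convex level sets, iterated cone adaptation can be completed for all polytopes, starting vertices and tolerances exactly when the level set is an ellipsoid. Rebuilding the cone from the reduced polytope makes it succeed for every level set. The worst-case exponent of $1/\varepsilon$ is then $1/2$ for ellipsoids and $1$ for the other smooth or strictly convex bodies.

Three questions remain. We do not know whether Theorem 4.1(b) holds for every convex body that is not an ellipsoid. The vertex $x_0$ in that theorem is degenerate, and we have not treated the restriction to nondegenerate starting vertices. Finally, Theorems 3.2 and 5.1 leave a gap of $\ln^2(1/\varepsilon)$ in the worst-case order of $M(\varepsilon)$.
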